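# INSIDE THE LOW-RANK BRANCH: A ONE-NEURON PROOF OF THE RESLORB IN-CONTEXT RISK GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonlinear map placed before linear attention can enlarge the class of tasks that attention learns in context. The main theorem on ResLorB (Anonymous, 2026) quantifies this effect for one linear attention layer and a specific quadratic regression task on the sphere in $\mathbb{R}^d$. It states that a ReLU branch of rank $r\ge d^{3/4}$ lowers the optimal risk by $\Omega(d)$ when the context has $n\ge d$ examples. The original argument approximates the quadratic feature map, analyzes a preconditioned regression on the features, and propagates the approximation error through attention. In this work, we give a short, self-contained proof that needs none of these steps. One bias-free neuron turns a linear feature into its absolute value, and convexity reduces the context to one example. The risk is then bounded by a quadratic in a single scalar. In the same setting, this gives a gap of at least $d/48$ for all positive integers $d$, $n$ and $r$, which contains the original statement.

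## 1 INTRODUCTION

Linear attention is a standard model for studying how Transformers learn from examples in their context (Von Oswald et al., 2023; Ahn et al., 2023; Mahankali et al., 2024). Its prediction is linear in the query, so nonlinear tasks call for an additional component.

ResLorB (Anonymous, 2026) supplies one by adding a low-rank ReLU branch to the block input. Theorem 1 of that paper concerns labels that are linear in $g(\mathbf{x})=\mathbf{x}+(\mathbf{1}^\top\mathbf{x})^2\mathbf{1}$. It asserts that the branch lowers the optimal in-context risk by $\Omega(d)>0$ whenever $n\ge d$ and $r\ge d^{3/4}$. The argument imports three lemmas, bounds the risk of an ideal model that computes $g$ exactly, and compares that model with a ReLU approximation. It arrives at the lower bound

$$\frac{3d^2}{d+2}-O\!\left(\frac{d^2}{n}\right)-O\!\left(\frac{d^4}{r^4}\right)-O\!\left(\frac{d^3}{r^2\sqrt n}\right) \tag{1}$$

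on the gap. However, when $n$ and $r$ are at their thresholds, all four terms have order $d$, so Eq. (1) does not determine the sign. The approximation of the square function also needs hidden biases, which the stated model lacks. The preprint of Wu et al. (2026) states the result with a hidden bias and with the stronger hypotheses $n\ge d^{1+\delta}$ and $r\ge d^{3/4+\epsilon}$, for fixed $\delta>0$ and $0<\epsilon<1/4$.

In this work, we prove the original, bias-free statement without approximating $g$. For large $d$, almost all of the label variance comes from one unknown number, the sum of the coordinates of the task vector. A single feature correlated with $(\mathbf{1}^\top\mathbf{x})^2$ is enough to exploit it, and one neuron provides such a feature.

We make two contributions:

1. We give an elementary proof of the ResLorB theorem. It uses symmetry, convexity and the moments of one scalar random variable, and it invokes no result on in-context learning or neural approximation.
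2. We show, by the same proof, that the conditions on $n$ and $r$ can be dropped and that the constant can be made explicit in every dimension.

## 2 Related Work

**Limits of Linear Attention.** Sun et al. (2025) show that linear attention cannot outperform the best linear predictor on a nonlinear task. Letey et al. (2026) find that the nonlinear part of a single-index target acts as noise for a reduced linear attention model. Anonymous (2026) combines the result of Sun et al. with the orthogonality of odd and even functions to bound the baseline risk. Our baseline bound is that same argument, written out directly. The new part of our proof is the upper bound for the model with a branch.

**Feature Maps and Attention.** Von Oswald et al. (2023) construct attention weights that perform one gradient step on a least-squares loss. Kim & Suzuki (2024), Oko et al. (2024) and Sun et al. (2025) analyze linear attention applied to nonlinear features. Zhang et al. (2024) prove a different risk gap, due to a linear MLP, for linear tasks with a nonzero prior mean. Our attention weights are the gradient-step construction applied to one scalar feature. Unlike Anonymous (2026) and Wu et al. (2026), whose analyses are closest to ours, we use no approximation of the square function.

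## 3 PRELIMINARIES

### 3.1 The In-Context Learning Task

We use the setting of Anonymous (2026), and write $q=n+1$ for the query index. The inputs $\mathbf{x}_1,\dots,\mathbf{x}_q\sim\mathrm{Unif}(\mathbb{S}^{d-1})$ and the task vector $\mathbf{w}\sim\mathcal{N}(0,I_d)$ are independent. The labels are

$$y_i=\mathbf{w}^\top g(\mathbf{x}_i)=\mathbf{w}^\top\mathbf{x}_i+a\,s_i^2,\qquad\text{where}\quad s_i=\mathbf{1}^\top\mathbf{x}_i,\quad a=\mathbf{1}^\top\mathbf{w}. \tag{2}$$

Note that $\mathbb{E}a^2=d$. The prompt $\mathbf{Z}\in\mathbb{R}^{(d+1)\times(n+1)}$ has columns $\mathbf{z}_i=(\mathbf{x}_i;y_i)$ for $i\le n$ and $\mathbf{z}_q=(\mathbf{x}_q;0)$.

### 3.2 Linear Attention and ResLorB

Let $\mathrm{Attn}(\mathbf{Z})=\mathbf{P}\mathbf{Z}\mathbf{M}(\mathbf{Z}^\top\mathbf{Q}\mathbf{Z})$, with weights $\mathbf{P},\mathbf{Q}\in\mathbb{R}^{(d+1)\times(d+1)}$ and mask $\mathbf{M}=\mathrm{diag}(I_n,0)$. The baseline and ResLorB are

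$$f_0(\mathbf{Z})=\mathbf{Z}+\tfrac1n\mathrm{Attn}(\mathbf{Z}),\qquad f_1(\mathbf{Z})=\mathbf{Z}+\tfrac1n\mathrm{Attn}\big(\mathbf{Z}+\mathbf{W}_2\,\sigma(\mathbf{W}_1\mathbf{Z})\big),$$

where $\mathbf{W}_1\in\mathbb{R}^{r\times(d+1)}$, $\mathbf{W}_2\in\mathbb{R}^{(d+1)\times r}$, and $\sigma(t)=\max(t,0)$ acts entrywise. The risk is

$$R(f)=\mathbb{E}\big[(f(\mathbf{Z})_{[d+1,q]}+y_q)^2\big],$$

and infima are taken over all weights of the model. Since $\mathbf{Z}_{[d+1,q]}=0$, multiplying out the matrices gives

$$f_0(\mathbf{Z})_{[d+1,q]}=\frac1n\sum_{i=1}^n(\mathbf{P}\mathbf{z}_i)_{d+1}\;\mathbf{z}_i^\top\mathbf{Q}\,\mathbf{z}_q. \tag{3}$$

The same formula holds for $f_1$ with each $\mathbf{z}_i$ replaced by $\tilde{\mathbf{z}}_i=\mathbf{z}_i+\mathbf{W}_2\sigma(\mathbf{W}_1\mathbf{z}_i)$.

## 4 Our Method

### 4.1 From Approximation to Correlation

Let $\mathbf{u}=(\mathbf{1};0)\in\mathbb{R}^{d+1}$, so that $\mathbf{u}^\top\mathbf{z}_i=s_i$ and $\|\mathbf{u}\|^2=d$. Take $-\mathbf{u}^\top$ as the first row of $\mathbf{W}_1$ and $\frac2d\mathbf{u}$ as the first column of $\mathbf{W}_2$, and set all their other entries to zero. The branch leaves the label row unchanged, and a standard ReLU identity gives

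$$\mathbf{u}^\top\tilde{\mathbf{z}}_i=s_i+2\sigma(-s_i)=|s_i|.$$

With $\mathbf{P}=I_{d+1}$ and $\mathbf{Q}=-\eta\,\mathbf{u}\mathbf{u}^\top$, Eq. (3) becomes

$$f_1(\mathbf{Z})_{[d+1,q]}=-\frac{\eta}{n}\sum_{i=1}^n y_i\,|s_i|\,|s_q|. \tag{4}$$

Only the scalar $\eta$ remains to be chosen.

### 4.2 Theoretical Analysis

**Theorem 1.** *In the setting of Section 3, for all positive integers $d$, $n$ and $r$,*

$$\inf R(f_0)-\inf R(f_1)\ \ge\ \frac{d}{48}.$$

*In particular, the gap is positive and $\Omega(d)$ when $n\ge d$ and $r\ge d^{3/4}$.*

Appendix A contains the full proof. The idea is to compare both models with the zero predictor. The baseline is odd in the query, so it can explain only the term $\mathbf{w}^\top\mathbf{x}_q$ in Eq. (2), which has variance $1$. The predictor in Eq. (4) is even in the query. It explains a constant fraction of the term $as_q^2$, whose variance has order $d$.

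### 4.3 Extensions

**Hidden Biases.** Allowing a bias in the branch can only decrease $\inf R(f_1)$. Theorem 1 therefore also implies the version stated by Wu et al. (2026).

**Other Task Distributions.** The proof uses only that $\mathbf{w}$ is independent of the inputs and has mean zero and identity covariance. Theorem 1 holds for every such task distribution.

## 5 Conclusions

For one linear attention layer on the task in Eq. (2), the $\Omega(d)$ advantage of ResLorB is already present with one bias-free neuron and one context example. Proving it requires only a feature that correlates with the quadratic term of the label.

# APPENDIX

## A PROOF OF THEOREM 1

Write $m_k=\mathbb{E}|s_1|^k$. We begin with three spherical moments, obtained by the classical comparison with a Gaussian vector.

**Lemma 2.** *For every $d\ge1$,*

$$m_2=1,\qquad m_6=\frac{15d^2}{(d+2)(d+4)},\qquad m_3^2\ge\frac{5d}{2(d+2)}.$$

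*Proof.* Let $\rho\ge0$ be independent of $\mathbf{x}_1$, with $\rho^2\sim\chi^2_d$. Then $\rho\mathbf{x}_1\sim\mathcal{N}(0,I_d)$, so $\rho s_1\sim\mathcal{N}(0,d)$. Taking absolute moments gives

$$m_2\,\mathbb{E}\rho^2=d,\qquad m_6\,\mathbb{E}\rho^6=15d^3,\qquad m_3\,\mathbb{E}\rho^3=\sqrt{8d^3/\pi}.$$

Here $\mathbb{E}\rho^2=d$ and $\mathbb{E}\rho^6=d(d+2)(d+4)$. For the last claim, use $(\mathbb{E}\rho^3)^2\le\mathbb{E}\rho^2\,\mathbb{E}\rho^4=d^2(d+2)$ and $8/\pi>5/2$. □

*Proof of Theorem 1.* Let $\Delta=\inf R(f_0)-\inf R(f_1)$.

**Baseline model.** By Eq. (3), the baseline outputs $\boldsymbol\beta^\top\mathbf{x}_q$, where $\boldsymbol\beta$ is a function of $\mathbf{z}_1,\dots,\mathbf{z}_n$. Its error is $(\boldsymbol\beta+\mathbf{w})^\top\mathbf{x}_q+as_q^2$. Given $\mathbf{w}$ and the context, the first term is odd in $\mathbf{x}_q$ and the second is even, so their product has mean zero. Hence, for all $\mathbf{P}$ and $\mathbf{Q}$,

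$$R(f_0)=\mathbb{E}\big[((\boldsymbol\beta+\mathbf{w})^\top\mathbf{x}_q)^2\big]+d\,m_4\ \ge\ d\,m_4. \tag{5}$$

**ResLorB.** Use the weights of Section 4.1. By Eq. (4), the error is the average of the $n$ identically distributed variables $y_q-\eta\,y_i|s_i||s_q|$. Convexity of the square gives

$$R(f_1)\le\mathbb{E}\big[(y_q-\eta\,y_1|s_1||s_q|)^2\big].$$

Since $\mathbb{E}[y_i^2\mid\mathbf{x}_i]=\|g(\mathbf{x}_i)\|^2=1+2s_i^3+d\,s_i^4$, the odd moments of $s_i$ vanish, and $m_2=1$, we have

$$\mathbb{E}[y_q^2]=1+d\,m_4,\qquad \mathbb{E}[y_1^2s_1^2s_q^2]=1+d\,m_6.$$

Given $\mathbf{w}$, the variables $y_1|s_1|$ and $y_q|s_q|$ are independent. Each has conditional mean $a\,m_3$, because $(\mathbf{w}^\top\mathbf{x}_i)|s_i|$ is odd in $\mathbf{x}_i$. Their product therefore has expectation $d\,m_3^2$, and

$$R(f_1)\le 1+d\,m_4-2\eta\,d\,m_3^2+\eta^2(1+d\,m_6).$$

Choosing $\eta=d\,m_3^2/(1+d\,m_6)$ and subtracting from Eq. (5) yields

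$$\Delta\ \ge\ \frac{d^2m_3^4}{1+d\,m_6}-1. \tag{6}$$

For $d\ge2$, Lemma 2 gives $m_6=15\cdot\frac{d}{d+2}\cdot\frac{d}{d+4}\ge\frac52$, so $1+d\,m_6\le\frac65d\,m_6$. Applying Lemma 2 again,

$$\Delta\ \ge\ \frac{5d\,m_3^4}{6\,m_6}-1\ \ge\ \frac{25}{72}\cdot\frac{d(d+4)}{d+2}-1\ \ge\ \frac{25}{72}(d+1)-1\ \ge\ \frac d{48}.$$

Each of the last two inequalities is equivalent to $d\ge2$.

**The case $d=1$.** Here $x_i=\pm1$ and $y_i=2w\,\sigma(x_i)$. With probability $2^{-n}$, independently of $w$, all context inputs equal $-1$. All context labels then vanish and $\beta$ is a constant, so the equality in Eq. (5) gives $R(f_0)\ge1+2^{-n}$.

For ResLorB, halve $\mathbf{W}_2$ and take $\eta=1$. The feature becomes $x_i+\sigma(-x_i)=\sigma(x_i)$. The error is then $Ky_q$, where $K$ is the fraction of context inputs equal to $-1$. Thus $R(f_1)=2\,\mathbb{E}K^2=\frac12+\frac1{2n}$, and $\Delta\ge\frac12+2^{-n}-\frac1{2n}\ge\frac14$. □

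**Remark 3.** *The asymptotic claim already follows at Eq. (6): the crude bounds $m_3\ge m_2^{3/2}=1$ and $m_6\le15$ give $\Delta\ge d/16-1$. The finer bound on $m_3$ and the case $d=1$ are needed only to keep the gap positive in small dimensions. The order $d$ is optimal, since the baseline with $\mathbf{P}=0$ has risk $1+d\,m_4$ and $m_4\le\sqrt{m_2m_6}<4$.*

## B Limitations and Future Directions

Like the original theorem, Theorem 1 compares optimal population risks on one task and says nothing about training. We have not optimized its constant. Our construction removes a constant fraction of the baseline risk, which is what the theorem asserts. When biases are allowed, $n/d\to\infty$ and $r/d^{3/4}\to\infty$, the longer analysis behind Eq. (1) gives the larger gap $(3-o(1))d$. We leave open the exact leading constant of the gap for bounded $n$ and $r$.
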